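# Higher-Order Update Tracking: The Memory Hierarchy of Decentralized Learning on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized algorithms counter heterogeneous data with tracking mechanisms, and pay for them in messages, in memory, or in both. We determine what each resource buys for *stationary* methods, which repeat one linear update with fixed coefficients. This class includes DSGD, gradient tracking, their momentum variants and Global Update Tracking. For every number of model-sized buffers per agent, we prove matching upper and lower bounds for smooth nonconvex stochastic problems. With $n$ agents, symmetric mixing with spectral gap $\rho$, IID data and $m\ge2$ buffers, the optimal number of rounds before linear speedup is

$$\Theta\Big(\frac n\rho\,\min\Big\{n^{\frac1{m-1}},\ (n^2/\rho)^{\frac1{2m-1}}\Big\}\Big).$$

On directed networks it is $\Theta(n^{1+2/(2m-1)}/\rho^2)$. In both cases, removing the bias caused by heterogeneous data costs exactly one more buffer and no communication. The lower bounds allow unlimited bandwidth, and the algorithm that attains them broadcasts one vector per round.

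## 1 Introduction

In decentralized learning, $n$ agents train one model by exchanging vectors with their neighbors. The basic algorithm, Decentralized SGD (DSGD) [9], eventually matches the $O(1/\sqrt{nT})$ rate of centralized minibatch SGD. The number of rounds before this happens is the *transient time*. In terms of the spectral gap $\rho$, DSGD has transient time $O(n^3/\rho^2)$ on IID data and $O(n^3/\rho^4)$ under bounded heterogeneity [8].

Tracking mechanisms remove the bias that heterogeneous data causes. Gradient Tracking (GT) [12] and Momentum Tracking [16] send two vectors per round. $D^2$ [17] sends one and has transient time $O(n^3/\rho^2)$ [2]. Huang, Pu and Nedić [7] reach $O(n^{5/3}/\rho)$ by adding momentum and Chebyshev buffers to a two-message method. To our knowledge, this is the best published bound for a gossip method with fixed coefficients.

Aketi, Hashemi and Roy [1] proposed Global Update Tracking (GUT), which replaces the second message of GT with local storage. They report clear accuracy gains, also in combination with quasi-global momentum [10], and they list the added memory as a limitation. Their analysis gives the same transient time as that of DSGD. It leaves open whether memory can fully replace communication, and how much memory is needed.

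Existing lower bounds do not settle this. Some concern a single algorithm [3, 8]. Others ignore memory [11, 19], and are nearly attained by algorithms that pause the optimizer for long inner loops of gossip. State-space and frequency-domain studies [14, 15, 20] treat whole classes of methods and show that exact convergence needs at least two states, but they address noiseless strongly convex problems. We therefore ask: *What is the best rate attainable with a given number of buffers, and what does tracking cost in buffers and in messages?*

We answer this for stationary methods. The optimal algorithm, *Higher-Order Update Tracking* (HUT), extends the second-order recursion of GUT to any order. It builds on two known ideas: momentum filters the noise that drives agents apart [7], and symmetric gossip can be accelerated [13]. The lower bound shows that a method which moves quickly must also scatter the agents' models, by an amount that its memory determines.

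### 1.1 Contributions

- We prove a lower bound for every stationary method with a given number of buffers, whatever its bandwidth. In particular, the transient time $n^3/\rho^2$ of $D^2$ is optimal among exact two-buffer methods.
- We attain the bound with one message per round. Four buffers give transient time $O(n^{3/2}/\rho)$ on heterogeneous data, which improves on [7].
- We show that exact methods with $m+1$ buffers on heterogeneous data have the same minimax rate as methods with $m$ buffers on IID data.
- We prove the corresponding results for directed networks. There the upper bound also allows the network to change in every round.

## 2 Background

The agents minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from $0$. In round $t$, agent $i$ obtains one stochastic gradient $g_i^t$ of $f_i$ at a point $x_i^t$. These vectors are the rows of $G^t,X^t\in\mathbb R^{n\times d}$, and $\bar x^t$ is the average of the $x_i^t$. A problem is *IID* if all the $f_i$ are equal.

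Communication is multiplication by a mixing matrix $W$. For example, the matrix form of GUT in [1] is

$$X^{t+1}=WX^t-\eta G^t+\mu\big[(2W-I)(X^t-X^{t-1})+\eta G^{t-1}\big].\tag{1}$$

Let $J=\mathbf 1\mathbf 1^\top/n$, $n\ge3$ and $0<\rho\le1/2$. The *directed class* consists of the real matrices with

$$W\mathbf 1=W^\top\mathbf 1=\mathbf 1,\qquad\|W-J\|_2\le1-\rho .$$

The *symmetric class* consists of its symmetric members.

**Definition 1 (Stationary method).** A stationary method with $k$ buffers keeps $V^t=(V_1^t,\dots,V_k^t)$ between rounds, where $V_j^t\in\mathbb R^{n\times d}$ and $V^0=0$. It iterates

$$X^t=\mathsf C(W)V^t,\qquad V^{t+1}=\mathsf A(W)V^t-\mathsf B(W)G^t.\tag{2}$$

The arrays $\mathsf A,\mathsf B,\mathsf C$ have sizes $k\times k$, $k\times1$ and $1\times k$. Their entries are real polynomials of degree at most a fixed constant $\nu\ge1$. The coefficients may depend on $n,\rho,T$ and the problem constants of Section 4, but not on $W$ or $d$.

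After $T$ rounds the method outputs a point $\hat x$ in the span of all observed gradients. This point may be any randomized function of the whole network's history. The *error* is $\mathbb E\|\nabla f(\hat x)\|^2$.

The constant $\nu$ bounds the number of successive exchanges in a round. The number of vectors in an exchange is unrestricted. With constant parameters, DSGD has one buffer, and GT, $D^2$ and GUT can each be written with two.

**Definition 2 (Stable and exact methods).** Consider the noiseless losses $f_i(x)=\frac L4\|x-x_{i,*}\|^2$. On them, (2) has state matrix $\mathsf M(W)$, where $\mathsf M=\mathsf A-\frac L2\mathsf B\mathsf C$.

- The method is *stable* if $\mathsf M(W)$ has spectral radius at most one for every $W$ in the class.
- A stable method is *exact* if, for every such $W$ and all $x_{i,*}$, every $x_i^t$ converges to the minimizer of $f$.

Stability only rules out exponential divergence on the simplest quadratic. Exactness is the property that tracking is designed to provide.

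## 3 Higher-Order Update Tracking

HUT is specified by three polynomials,

$$P(z)=z^k+\sum_{j=1}^kP_jz^{k-j},\qquad E(z)=\sum_{j=1}^kE_jz^{k-j},\qquad N(z)=\sum_{j=1}^kN_jz^{k-j}.$$

> **Algorithm 1: Higher-Order Update Tracking**
>
> **Input:** Each agent $i$ sets its buffers $v_{i,1},\dots,v_{i,k}$ to zero. By convention $v_{i,k+1}=0$.
>
> For $t=0,\dots,T-1$, all agents do the following.
> 1. Set $x_i=v_{i,1}$ and broadcast it.
> 2. Compute a stochastic gradient $g_i$ at $x_i$.
> 3. Set $r_i=x_i-\sum_lw_{il}x_l$.
> 4. For $j=1,\dots,k$ in order, set $v_{i,j}\leftarrow v_{i,j+1}-P_jx_i-E_jr_i-N_jg_i$.
>
> **Return** $\bar x^t$ for a uniformly random $t<T$.

With $z$ denoting the forward time shift, the algorithm is

$$P(z)X+E(z)\,[(I-W)X]=-N(z)G.\tag{3}$$

Recursion (1) is the case $P=(z-1)(z-\mu)$, $E=(1+2\mu)z-2\mu$ and $N=\eta(z-\mu)$.

HUT of order $m$ uses $k=m$ buffers on IID data and $k=m+1$ on heterogeneous data. For a step size $\eta$, put $a=4m\eta L$ and $\beta=(1-a)/(1+a)$, and take

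$$P=(z-1)^{k-m+1}(z-\beta)^{m-1},\qquad N=\eta\,(z-1)^{k-m}\Big(\tfrac{1-\beta}2(z+1)\Big)^{m-1}.\tag{4}$$

The average model then performs SGD through $m-1$ layers of momentum. When $k=m+1$, the factor $z-1$ in $N$ cancels persistent differences between the local gradients.

The polynomial $E$ must keep all $k$ buffers in consensus using a single message. We give two choices.

**Design I (any network).** With $\delta=2^{-k-2}\rho$, set

$$E=z(z-1+\delta)^{k-1}-P.$$

**Design II (symmetric network, $m\ge2$).** Let $\omega=\kappa_0\sqrt\rho$ for a small constant $\kappa_0$, and let $\delta=(a+\omega^2)/(4k)$. With $s=(z-1)/(z+1)$, set

$$E=\frac{(z+1)^k}{8(1+a)^{m-1}}\,(1+s-2s^2)\,q(s),\qquad q(s)=\prod_{j=1}^{k-2}\big(s+\delta-\mathrm i\omega(2j-k+1)\big).$$

This is a real polynomial in $z$. Its degree is below $k$ because $1+s-2s^2$ vanishes at $s=1$.

## 4 Convergence Guarantees

We make two assumptions.

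**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Noise).** Given the past, the errors $\xi_i^t=g_i^t-\nabla f_i(x_i^t)$ are independent across agents, have mean zero and have second moment at most $\sigma^2$.

Heterogeneity enters only through its initial value, $\zeta_0^2=\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2$.

In the symmetric class with $m\ge2$, let $b=\sqrt\rho$ and use Design II. In all other cases, let $b=\rho$ and use Design I. Define

$$\Phi_m(\gamma)=\frac{\gamma^2}{\gamma+\rho}\min\Big\{1,\frac\gamma b\Big\}^{2m-2},\qquad R_m=\min_{0<\gamma\le1}\Big[\frac{L\Delta}{\gamma T}+\frac{\gamma\sigma^2}n+\sigma^2\Phi_m(\gamma)\Big].$$

**Theorem 1 (Convergence of HUT).** *For every $m\ge1$ there are constants $\kappa_0,\kappa,C>0$, depending only on $m$, with the following property. Let $\eta L\le\kappa b$. Let $k=m+1$, or let $k=m$ and the problem be IID. Then for all $T\ge1$,*

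$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x^t)\|^2\le C\Big[\frac\Delta{\eta T}+\frac{\eta L\sigma^2}n+\Big(\sigma^2+\frac{\zeta_0^2}{b^2T}\Big)\Phi_m(\eta L)\Big].$$

*The method is stable, and it is exact when $k=m+1$. For Design I, the bound holds for every deterministic sequence $W_0,W_1,\dots$ in the directed class.*

The proof is in Appendix A. Each additional buffer multiplies the network term by $(\eta L/b)^2$. The next theorem, proved in Appendix B, shows that no stationary method gains more.

**Theorem 2 (Memory lower bound).** *Let $m\ge1$. Every stable method with $m$ buffers, and every exact method with $m+1$ buffers, has worst-case error at least*

$$c\,\min\{L\Delta,\ R_m\},$$

*where $c>0$ depends only on $m$ and $\nu$. This holds already on IID problems.*

Together, the two theorems determine the minimax rate.

**Corollary 1.** *Consider the minimax error of*

- *stable $m$-buffer methods on IID problems, and*
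- *exact $(m+1)$-buffer methods on all problems with $\zeta_0^2\le b^2T\sigma^2$.*

*For $T\ge L\Delta/(b^2\sigma^2)$, both are $\Theta(\min\{L\Delta,R_m\})$, and one message per round attains this rate.*

*Normalize $L\Delta=\sigma^2$, and let*

$$T_m=\begin{cases}\dfrac n\rho\min\big\{n^{1/(m-1)},\,(n^2/\rho)^{1/(2m-1)}\big\}&\text{in the symmetric class with }m\ge2,\\[2mm] n^{1+2/(2m-1)}/\rho^2&\text{otherwise.}\end{cases}$$

*For every sufficiently large $K$ there are $c_1,n_0>0$, depending only on $K,m,\nu$, such that the following holds for $n\ge n_0$. Both errors are at most $K\sigma^2/\sqrt{nT}$ when $T\ge T_m$, and both exceed it when $T\le c_1T_m$.*

Table 1 lists the first levels of the hierarchy.

**Table 1: Optimal transient times of stationary methods.**

| Buffers (IID) | Buffers (exact) | Symmetric | Directed |
|---|---|---|---|
| 1 | 2 | $n^3/\rho^2$ | $n^3/\rho^2$ |
| 2 | 3 | $\min\{n^2/\rho,\ n^{5/3}/\rho^{4/3}\}$ | $n^{5/3}/\rho^2$ |
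| 3 | 4 | $\min\{n^{3/2}/\rho,\ n^{7/5}/\rho^{6/5}\}$ | $n^{7/5}/\rho^2$ |
| 4 | 5 | $\min\{n^{4/3}/\rho,\ n^{9/7}/\rho^{8/7}\}$ | $n^{9/7}/\rho^2$ |

## 5 Discussion and Limitations

The formula for $\Phi_m$ has a simple interpretation. Gossip needs about $1/b$ rounds to tell a gradient shared by all agents from one agent's noise. Until then, the model should barely respond to it. A method must nevertheless respond fully within $1/\gamma$ rounds, and $m$ buffers can suppress the early response only by a factor $(\gamma/b)^m$. An exact method has to spend one buffer on cancelling persistent disagreement, and that buffer cannot help with the suppression.

The results have three limitations.

1. **Stationarity is essential.** Algorithms with growing inner loops reach transient time $\tilde O(n/\rho)$ on symmetric networks [11, 19]. Theorem 2 separates them polynomially from every stationary method with fixed memory.
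2. **The lower bound is a worst case over matrices with gap $\rho$.** It does not cover coefficients tailored to one graph or to individual agents. In the directed case, it uses stability for all eigenvalues in the disc $|\lambda|\le1-\rho$.
3. **The constants are not optimized.** They grow with $m$, and we have not tested HUT experimentally.

## 6 Conclusion

GUT suggested that local storage can take the place of a second message. For stationary methods this trade loses nothing: one message per round attains the optimal rate at every level of memory. The number of buffers determines that rate, and exact tracking uses one of them.

## Appendix A: Convergence Rate Proof

### A.1 Notation

Rescale so that $L=1$. Constants $C,c$ depend only on $m$. We choose $\kappa_0$ first and then $\kappa$, each sufficiently small.

Sequences vanish at negative times. For matrices put $\|Y\|^2=\|Y\|_F^2/n$, and for sequences put $\|Y\|_T^2=\frac1T\sum_{t<T}\mathbb E\|Y^t\|^2$.

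A rational function $K(z)=\sum_{j\ge0}K_jz^{-j}$ with poles in the open unit disc acts on sequences by convolution. Let $\|K\|_1$ and $\|K\|_2$ be the norms of its coefficient sequence, and let $\|K\|_\infty=\max_{|z|=1}|K(z)|$. Parseval's identity and orthogonality give

$$\|KY\|_T\le\|K\|_\infty\|Y\|_T,\qquad\|K\Xi\|_T\le\|K\|_2\|\Xi\|_T\ \text{ for martingale differences }\Xi.\tag{5}$$

Write $\tilde X=(I-J)X$, $u^t=\frac1n\sum_i\nabla f_i(x_i^t)$ and $\Phi=\Phi_m(\eta)$. Put

$$U=\|u\|_T,\qquad Z=\|\tilde X\|_T,\qquad\Gamma^2=\frac{\eta\sigma^2}n+\Big(\sigma^2+\frac{\zeta_0^2}{b^2T}\Big)\Phi .$$

The average gradient is $\bar g=u+\bar\xi$, with $\|\bar\xi\|_T\le\sigma/\sqrt n$. The remaining part splits as

$$(I-J)G=\Xi+\Theta+B.$$

Here $\Xi$ is the centered noise, so $\|\Xi\|_T\le\sigma$. The matrix $B^t$ has rows $\nabla f_i(\bar x^t)-\nabla f(\bar x^t)$, and $\Theta$ is the remainder. Smoothness gives

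$$\|\Theta\|_T\le Z,\qquad\|B^0\|=\zeta_0,\qquad\|B^t-B^{t'}\|\le\|\bar x^t-\bar x^{t'}\|\quad(t,t'\ge0).$$

On IID problems $B=0$, so terms involving $B$ arise only when $k=m+1$.

Averaging (3) over the agents gives

$$\bar x^{t+1}=\bar x^t-\eta(\varphi\bar g)^t,\qquad\varphi(z)=\Big(\frac{(1-\beta)(z+1)}{2(z-\beta)}\Big)^{m-1}.\tag{6}$$

The coefficients of $\varphi$ form a probability distribution with mean $(m-1)/(2a)\le1/(8\eta)$. For $m\ge2$ they are at most $1-\beta$, so $\|\varphi\|_2^2\le2a$.

### A.2 Progress of the average model

**Lemma 1.** $(1-\eta)U^2\le\frac{2\Delta}{\eta T}+\Gamma^2+(Z+U/8+\Gamma)^2$.

*Proof.* Let $y^0=0$ and $y^{t+1}=y^t-\eta\bar g^t$. By (6), $\bar x-y=\eta\psi\bar g$, where $\psi_0=0$ and $\psi_j=\sum_{i\ge j}\varphi_i$ for $j\ge1$. Since $\|\psi\|_2^2\le\|\psi\|_1\le1/(8\eta)$, (5) gives $\|\bar x-y\|_T\le U/8+\Gamma$. Hence

$$\|\nabla f(y)-u\|_T\le Z+U/8+\Gamma.$$

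By smoothness,

$$\mathbb Ef(y^{t+1})\le\mathbb Ef(y^t)-\eta\,\mathbb E\langle\nabla f(y^t),u^t\rangle+\tfrac{\eta^2}2\big(\mathbb E\|u^t\|^2+\sigma^2/n\big).$$

Use $2\langle\nabla f(y),u\rangle\ge\|u\|^2-\|\nabla f(y)-u\|^2$ and sum over $t$. ∎

### A.3 Consensus error

We first bound the filters of Design II.

**Lemma 2.** *In Design II, let $\ell\in[\rho,2]$ and $H=N/(P+\ell E)$. All roots of $P+\ell E$ lie in the open unit disc, and*

$$\|H\|_\infty\le C\eta/\sqrt\rho,\qquad\|H\|_2^2\le C\Phi.$$

*If $k=m+1$, then $S=\frac z{z-1}H$ satisfies $\|S\|_\infty\le C/\sqrt\rho$ and $\|S\|_2^2\le C\Phi/\rho$.*

*Proof.* Put $g=\ell/8\in[\rho/8,1/4]$. In the variable $s$,

$$H=\frac{\eta a^{m-1}(1-s)s^{k-m}}{2D(s)},\qquad D(s)=s^{k-m+1}(s+a)^{m-1}+g(1+s-2s^2)q(s).$$

The open unit disc corresponds to $\operatorname{Re}s<0$. We may assume $a\le\kappa_0\omega$.

*Roots near those of $q$.* Let $o_j=2j-k+1$. After substituting $s=\omega w$, the equation $D=0$ becomes

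$$t_0w^{k-m+1}(w+t_1)^{m-1}+(1+t_2w-2t_4w^2)\prod_{j=1}^{k-2}(w+t_3-\mathrm io_j)=0,$$

where $(t_0,\dots,t_4)=(\omega^2/g,\ a/\omega,\ \omega,\ \delta/\omega,\ \omega^2)$. All five parameters are $O(\kappa_0)$.

Regard them as independent real variables. By the implicit function theorem, there is a unique root $w_j$ near each $\mathrm io_j$, and it is analytic in the parameters.

The function $\operatorname{Re}w_j+t_3$ vanishes when $t_0=0$. It also vanishes when $t_1=t_2=t_3=0$, because the root set is then invariant under $w\mapsto-\bar w$. Its modulus is therefore at most $Ct_0(t_1+t_2+t_3)$.

At our parameter values $t_1+t_2=4kt_3$, so this bound is at most $t_3/2$ for small $\kappa_0$. The roots $s_j=\omega w_j$ of $D$ thus satisfy

$$\delta/2\le-\operatorname{Re}s_j\le3\delta/2,\qquad|\operatorname{Im}s_j-\omega o_j|\le\omega/2.\tag{7}$$

They are closed under conjugation, and $s_j$ is real if $o_j=0$.

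*The other two roots.* Write $D=(1-2g)(s^2+\alpha_1s+\alpha_0)\prod_j(s-s_j)$. Comparing constant terms and using (7) gives $2^{-k}g\le\alpha_0\le2^kg$. Comparing the coefficients of $s^{k-1}$ gives, for small $\kappa_0$,

$$\alpha_1=\frac{(m-1)a+g-2g(k-2)\delta}{1-2g}+\sum_j\operatorname{Re}s_j\ \ge\ a+\frac g2-2k\delta\ \ge\ \delta.$$

So all roots of $D$ have negative real part.

*Size of $D$ on the imaginary axis.* Suppose $|y|\le2k\omega$. The quadratic factor at $\mathrm iy$ then has modulus at least $\alpha_0/2\ge c\rho$. By (7), all but at most one of the factors $|\mathrm iy-s_j|$ are at least $\omega/2$. Each of them is at least $\delta/2$, and its inverse square has integral at most $2\pi/\delta$.

Suppose $|y|>2k\omega$. Then every $|\mathrm iy-s_j|$ is at least $\omega$. The quadratic factor has modulus at least $\alpha_1|y|$, and at least $y^2/2$ once $y^2\ge2\alpha_0$. Moreover,

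$$\int_{\mathbb R}\frac{y^2\,dy}{(\alpha_0-y^2)^2+\alpha_1^2y^2}=\frac\pi{\alpha_1}.$$

Combining the two ranges and using $\delta\le\omega$, we obtain for $j\in\{0,1\}$

$$\sup_y\frac{|y|^j(1+y^2)^{1-j/2}}{|D(\mathrm iy)|}\le\frac C{\rho^{(k-1-j)/2}\,\delta},\qquad\int_{\mathbb R}\frac{y^{2j}\,dy}{|D(\mathrm iy)|^2}\le\frac C{\rho^{k-1-j}\,\delta}.\tag{8}$$

Normalized measure on the unit circle corresponds to $dy/(\pi(1+y^2))$, and $\delta\ge c(\eta+\rho)$. Taking $j=k-m$ in (8) gives the bounds on $H$. For $k=m+1$ we have $S=\eta a^{m-1}(1-s^2)/(4D)$, and (8) gives the bounds on $S$. ∎

**Lemma 3.** *In both designs, $Z\le U/8+C\Gamma$.*

*Proof for Design II.* In each eigenspace of $I-W$ orthogonal to $\mathbf 1$, equation (3) reads $\tilde X=-H(\Xi+\Theta+B)$. The term $HB$ equals $S$ applied to the increments of $B$, of which the first is $B^0$. By (5), (6) and Lemma 2,

$$Z\le C\sigma\sqrt\Phi+\frac{C\eta}{\sqrt\rho}Z+C\zeta_0\sqrt{\frac\Phi{\rho T}}+\frac{C\eta}{\sqrt\rho}\Big(U+\sigma\sqrt{\frac\eta n}\Big).$$

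Since $\eta\le\kappa\sqrt\rho$, the claim follows for small $\kappa$.

*Proof for Design I.* Here $\Phi\ge\frac12\eta^{2m}\rho^{1-2m}$, and we may assume $1-\beta\le\delta$. Put $Q=(z-1+\delta)^{k-1}$ and $Y^t=(W_t-J)\tilde X^t$. Since $P+E=zQ$, equation (3) becomes

$$\tilde X^{t+1}=(W_t-J)\tilde X^t+\big[(E/Q-1)Y-K(\Xi+\Theta+B)\big]^t,\tag{9}$$

where

$$K=\frac NQ=\eta\Big(\frac{z-1}{z-1+\delta}\Big)^{k-m}\Big(\frac{(1-\beta)(z+1)}{2(z-1+\delta)}\Big)^{m-1}.$$

The linear map from the bracketed input to $\tilde X$ has gain at most $1/\rho$ in $\|\cdot\|_T$. On martingale differences its gain is at most $1/\sqrt\rho$. We bound the inputs in turn.

*Feedback.* For $|z|\ge1$ we have $|z-1+\delta|\ge\max\{\delta,|z-1|/2\}$. Also,

$$\frac EQ-1=(z-1)\Big(1-\prod_{j=1}^{k-1}\frac{z-\beta_j}{z-1+\delta}\Big),\qquad\beta_j\in\{1,\beta\}.$$

Each factor differs from one by at most $\delta/|z-1+\delta|\le1$. Hence $|E/Q-1|\le2^k\delta=\rho/4$.

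The factorization of $K$ gives $\|K\|_1\le2\eta$ and $\sum_jj|K_j|\le C\eta/\rho$. So $Y$ and $\Theta$ contribute at most $(1/4+2\eta/\rho)Z$ to $Z$.

*Noise.* For $j\ge1$, the mean of $|z-1+\delta|^{-2j}$ on the unit circle is at most $\delta^{1-2j}$. For $m\ge2$ this gives $\|K\|_2^2\le C\rho^2\Phi$.

For $m=1$ the same bound holds for $K-\eta$, and the remaining input $\eta\Xi$ consists of martingale differences. In both cases the noise contributes at most $C\sigma\sqrt\Phi$.

*Heterogeneity.* The same integral gives $\|\frac z{z-1}K\|_2^2\le C\Phi$. So the constant part $B^0$ contributes at most $C\zeta_0\sqrt{\Phi/(\rho^2T)}$.

By (5) and (6), $\|\bar x-z^{-j}\bar x\|_T\le\eta(jU+\sigma\sqrt{j/n})$. Since $\sum_jK_j=0$, the part $B-B^0$ contributes at most

$$\frac1\rho\sum_j|K_j|\,\|\bar x-z^{-j}\bar x\|_T\le\frac{C\eta}\rho\Big(\frac\eta\rho U+\frac{\eta\sigma}{\sqrt{\rho n}}\Big).$$

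Add the contributions and use $\eta\le\kappa\rho$. ∎

### A.4 Proof of Theorem 1

Lemmas 1 and 3 give $U^2+Z^2\le C(\Delta/(\eta T)+\Gamma^2)$. The stated bound follows because $\|\nabla f(\bar x)\|_T\le U+Z$.

For stability, triangularizing $W$ shows that it suffices to consider each eigenvalue $\lambda$ separately. The characteristic polynomial of $\mathsf M(\lambda)$ is $P+(1-\lambda)E+N/2$. Let $|z|>1$.

- In Design II with $\lambda\ne1$, it is nonzero at $z$ by Lemma 2, since $|H(z)|<1$.
- In Design I with $\lambda\ne1$, it equals $Q\,(z-\lambda E/Q+K/2)$. This is nonzero because $(1-\rho)(1+\rho/4)+\eta<1$.
- For $\lambda=1$, use $\varphi=1-(z-1)\psi$. A root would satisfy $z=1-\frac\eta2(1-\frac\eta2\psi(z))^{-1}$. The right side has modulus below one, since $|\eta\psi(z)|\le1/8$.

Finally, let $k=m+1$ and $\sigma=0$. Then $T(U^2+Z^2)$ is bounded uniformly in $T$. Hence $\tilde X^t\to0$ and $\nabla f(\bar x^t)\to0$, which proves exactness. ∎

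## Appendix B: Lower Bound Proof

### B.1 Notation and cited results

Rescale so that $L=2$. Constants now depend only on $m$ and $\nu$. Define

$$h_j(\lambda)=\mathsf C(\lambda)\mathsf M(\lambda)^{j-1}\mathsf B(\lambda),\qquad H_\lambda(z)=\sum_{j\ge1}h_j(\lambda)z^{-j}=\frac{\mathcal N_\lambda(z)}{\mathcal D_\lambda(z)},$$

where $\mathcal D_\lambda(z)=\det(zI-\mathsf M(\lambda))$. Both $\mathcal N$ and $\mathcal D$ have degree at most $2\nu k$ in $\lambda$. On every problem, (2) gives

$$X^t=\sum_{j=1}^th_j(W)\,(X^{t-j}-G^{t-j}).\tag{10}$$

We use four known results.

**(F1)** ([6]; constants from [4, Lemma 2].) For every $d$ there is a $152$-smooth function $F_d$ on $\mathbb R^d$ with the following properties.
- $F_d(0)-\inf F_d\le12d$ and $\|\nabla F_d\|_\infty\le23$.
- If $|x_i|\le1/2$ for all $i\ge j$, then $\partial_iF_d(x)=0$ for all $i>j$.
- If $x_d=0$, then $\|\nabla F_d(x)\|>1$.

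**(F2)** (Boyd and Doyle [5].) A proper rational function $K$ of degree at most $m$, with poles in the open unit disc, satisfies $\|K\|_1\le(2m+1)\|K\|_\infty$.

**(F3)** (Bernstein; see [18].) A polynomial of degree $p$ bounded by one on $[-1,1]$ has modulus at most $\max_\pm|w\pm\sqrt{w^2-1}|^p$ at $w\in\mathbb C$. If it is bounded by one on the unit disc, the bound is $\max\{1,|w|\}^p$.

**(F4)** (Takenaka and Malmquist; see [18].) Let $|q_j|<1$ for $j=1,\dots,k$. The functions

$$\frac{\sqrt{1-|q_j|^2}}{z-q_j}\prod_{i<j}\frac{1-\bar q_iz}{z-q_i}$$

form an orthonormal basis, on the unit circle, of the strictly proper rational functions $K$ with denominator $\prod_j(z-q_j)$. By Cauchy–Schwarz, such a $K$ satisfies

$$|K(z)|^2\le\|K\|_2^2\sum_j\frac{1-|q_j|^2}{|z-q_j|^2}\qquad(|z|\ge1).$$

### B.2 An accurate method must be fast and precise

Define the *response time* of a method by

$$\tau=\min\Big\{t:\sum_{j\le t}|h_j(1)|\ge\tfrac12\Big\}.$$

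**Lemma 4.** *Suppose the error is at most $\varepsilon^2$ for all IID problems and all matrices in the class, and that $\varepsilon^2\le c\Delta$ for a sufficiently small $c$. Then $\tau$ is finite, $\Delta\tau/T\le C\varepsilon^2$, and for every $\lambda\in[0,1-\rho]$,*

$$\sigma^2\sum_{j\le\tau}\Big(\frac{h_j(1)^2}n+h_j(\lambda)^2\Big)\le C\varepsilon^2.$$

*Proof. Speed.* Give every agent the noiseless loss $152\varepsilon^2F_d(x/(152\varepsilon))$, with $d=\lfloor\Delta/(1824\varepsilon^2)\rfloor$. It satisfies Assumption 1, and its partial derivatives are at most $23\varepsilon$ in modulus. All agents behave identically, so (10) holds with $h_j(1)$ in place of $h_j(W)$.

Suppose a coordinate of the gradient vanishes in all rounds before $t_0$. By (10), that coordinate of $x^t$ vanishes for $t\le t_0$. Induction in (10) and the definition of $\tau$ then bound its modulus by $23\varepsilon<152\varepsilon/2$ for all $t<t_0+\tau$.

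By (F1) and induction on $j$, the gradient coordinates beyond $j$ therefore vanish for all $t<j\tau$. The output lies in the span of the gradients, and its error exceeds $\varepsilon^2$ if its last coordinate is zero. Hence $T>(d-1)\tau$, which proves the first two claims.

*Precision.* Take $W=\lambda I+(1-\lambda)J$ and $f_0(x)=\frac12\|x-x_*\|^2$ with $\|x_*\|^2=\Delta$. Add independent noise $\mathcal N(0,\sigma^2I/d)$ to the gradients. By (10), as $d\to\infty$, the quantity $\|x_i^t-x_*\|^2$ converges in probability to

$$\Delta\Big(1-\sum_{j\le t}h_j(1)\Big)^2+\sigma^2v_t,\qquad v_t=\sum_{j\le t}\Big[\frac{h_j(1)^2}n+\Big(1-\frac1n\Big)h_j(\lambda)^2\Big].$$

This limit is at least $\Delta/4$ for $t<\tau$, and at least $\sigma^2v_\tau$ for $t\ge\tau$.

Fix a unit vector $e$ and a smooth cutoff $\phi$ with values in $[0,1]$, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Put

$$\chi(x)=2\varepsilon\langle e,x-x_*\rangle\,\phi(\|x-x_*\|/r),\qquad r=C_1\varepsilon .$$

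For a large absolute constant $C_1\ge4$, the function $\chi$ is $1$-smooth. For small $c$ we have $r^2<\Delta/4$, so both $f_\pm=f_0\pm\chi$ satisfy Assumption 1. At every point $x$,

$$\|\nabla f_+(x)\|^2+\|\nabla f_-(x)\|^2=2\|x-x_*\|^2+2\|\nabla\chi(x)\|^2\ge8\varepsilon^2.$$

Suppose that $\sigma^2v_\tau>r^2$. For large $d$, with probability at least $1/2$, no query in the run on $f_0$ comes within distance $r$ of $x_*$. On this event, the runs on $f_+$ and $f_-$ with the same randomness coincide, and so do their outputs.

Their errors then sum to at least $4\varepsilon^2$, which is a contradiction. Thus $\sigma^2v_\tau\le r^2$. ∎

### B.3 Limited memory makes speed and precision conflict

**Lemma 5.** *Consider a stable method with $k=m$, or an exact method with $k=m+1$. If its response time $\tau$ is finite, then*

$$\mathcal E:=\max_{0\le\lambda\le1-\rho}\ \sum_{j\le\tau}h_j(\lambda)^2\ \ge\ c\,\Phi_m(1/\tau).$$

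*Proof.* Put $\gamma=1/\tau$. Since $\Phi_1$ does not depend on $b$, we may take $b=\sqrt\rho$ throughout the symmetric class.

If $\tau\le2k$, the $h_j$ with $j\le\tau$ are polynomials of bounded degree. Then $|h_j(1)|\le C\max_{[0,1/2]}|h_j|$, so $\mathcal E\ge c$ and the claim holds. Assume from now on that $\tau>2k$.

If $\gamma>b$, increase $\rho$ until $b=\gamma$. This preserves the hypotheses and does not increase $\mathcal E$. It reduces $\Phi_m(\gamma)$ by at most a factor of two. So we may also assume $\gamma\le b$.

Let $r=1+\gamma$ and $R=1+C_2b$, where $C_2\ge2$ is fixed in Step 3. We bound

$$\Lambda=\max_{|z|=R}|H_1(z)|$$

from below and from above.

*Step 1: $H_1$ has at most $m$ poles.* This is clear when $k=m$. For an exact method, apply (10) to the quadratics of Definition 2 with $W=\lambda I+(1-\lambda)J$. This gives

$$\sum_jh_j(1)=1,\qquad\sum_jh_j(\lambda)=0\quad(0\le\lambda\le1-\rho).$$

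By Abel's theorem, $\mathcal N_\lambda(1)=0$ on that interval, and hence also at $\lambda=1$. But $H_1(z)\to1$ as $z\downarrow1$, so $\mathcal D_1(1)=0$ as well. A factor $z-1$ therefore cancels.

Let $p_1,\dots,p_m$ be the eigenvalues of $\mathsf M(1)$, omitting the cancelled one. Define

$$\delta=\max_j(1-|p_j|),\qquad\theta=\min\{\gamma+\delta,\ b\}\ge\gamma.$$

*Step 2: lower bound on $\Lambda$.* The definition of $\tau$ gives $\sum_j|h_j(1)|r^{-j}\ge1/6$. By (F2), $\max_{|z|=r}|H_1(z)|\ge c$.

The function

$$H_1(z)\prod_{j=1}^m\frac{R(z-p_j)}{R^2-\bar p_jz}$$

is holomorphic on $|z|\le R$, so its modulus there is at most $\Lambda$. On $|z|=r$, the $j$th factor has modulus at least

$$\frac{R(r-|p_j|)}{R^2-r|p_j|}\ge c\,\frac{r-|p_j|}{b+r-|p_j|}.$$

This is at least $c\gamma/b$ for every $j$, and at least $c\theta/b$ for one $j$. Hence

$$\Lambda\ge c\,(\gamma/b)^{m-1}\,\theta/b.\tag{11}$$

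*Step 3: from consensus to disagreement.* The polynomial $\operatorname{tr}\mathsf M(\lambda)^t$ has degree at most $2\nu t$. By stability it is bounded by $k$ on $[0,1-\rho]$. In the directed class it is bounded by $k$ on the whole disc $|\lambda|\le1-\rho$, because $W-J$ can be any scaled rotation of a plane orthogonal to $\mathbf 1$.

In both cases, (F3) bounds it by $k\exp(Cbt)$ for complex $\lambda$ with $|\lambda-1|\le2\rho$. The spectral radius equals $\limsup_t|\operatorname{tr}\mathsf M(\lambda)^t|^{1/t}$. For large $C_2$, it is therefore less than $R$ on this disc.

Fix $z$ with $|z|=R$. The polynomial $\lambda\mapsto\mathcal D_\lambda(z)$ has no zero in the disc $|\lambda-1|\le2\rho$. Factoring it gives $|\mathcal D_\lambda(z)|\le2^{2\nu k}|\mathcal D_1(z)|$ there.

Lagrange interpolation on $\mathcal I=[1-2\rho,1-\rho]$ gives $|\mathcal N_1(z)|\le C\max_{\lambda\in\mathcal I}|\mathcal N_\lambda(z)|$. Consequently,

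$$|H_1(z)|\le C\max_{\lambda\in\mathcal I}|H_\lambda(z)|.\tag{12}$$

*Step 4: extending the energy bound past $\tau$.* Fix $\lambda\in\mathcal I$ and let $p=\lfloor\tau/k\rfloor\ge\tau/(2k)$. For $1\le i\le p$, the sequence $y_l=h_{i+lp}(\lambda)$, $l\ge0$, obeys the recurrence given by the characteristic polynomial of $\mathsf M(\lambda)^p$.

Its generating function thus has denominator $\prod_{j\le k}(1-\mu_jw)$ with $|\mu_j|\le1$. The numerator has degree below $k$ and coefficients at most $2^k\max_{l<k}|y_l|$ in modulus. It follows that

$$y_l^2\le C(l+1)^{2k}\sum_{l'<k}y_{l'}^2.$$

The terms on the right involve only $h_j$ with $j\le\tau$. Since $r^{-p}\le\exp(-1/(4k))$, summing over $i$ and $l$ gives

$$\sum_{j\ge1}h_j(\lambda)^2r^{-2j}\le C\mathcal E.\tag{13}$$

*Step 5: upper bound on $\Lambda$.* Let $q_1,\dots,q_k$ be the eigenvalues of $\mathsf M(\lambda)$, and put $d_j=r-|q_j|$. Apply (F4) to $H_\lambda(rz)$ and use (13). For $|z|=R$,

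$$|H_\lambda(z)|^2\le C\mathcal E\sum_j\frac{d_j}{(b+d_j)^2}\le\frac{C\mathcal E}{b^2}\max_j\min\{d_j,b\}.$$

The polynomial $\det\mathsf M(\lambda)$ has bounded degree and modulus at most one on $[0,1/2]$. It is therefore $C$-Lipschitz on $[0,1]$. Since all eigenvalues have modulus at most one,

$$|q_j|\ge|\det\mathsf M(\lambda)|\ge|\det\mathsf M(1)|-C\rho\ge1-m\delta-C\rho.$$

Thus $\min\{d_j,b\}\le C(\theta+\rho)$, and (12) yields

$$\Lambda^2\le C\mathcal E(\theta+\rho)/b^2.$$

Comparing this with (11) and using $\theta\ge\gamma$, we conclude that

$$\mathcal E\ge c\Big(\frac\gamma b\Big)^{2m-2}\frac{\theta^2}{\theta+\rho}\ge c\,\Phi_m(\gamma).\qquad∎$$

### B.4 Proof of Theorem 2

Let $\varepsilon^2>0$ bound the worst-case error. If $\varepsilon^2>c\Delta$, there is nothing to prove. Otherwise Lemma 4 applies.

Put $\gamma=1/\tau$. Cauchy–Schwarz gives $\sum_{j\le\tau}h_j(1)^2\ge\gamma/4$. Lemmas 4 and 5 now give

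$$\frac\Delta{\gamma T}+\frac{\gamma\sigma^2}n+\sigma^2\Phi_m(\gamma)\le C\varepsilon^2.$$

Hence $R_m\le C\varepsilon^2$. ∎

### B.5 Proof of Corollary 1

Let $T\ge L\Delta/(b^2\sigma^2)$. The expression minimized in $R_m$ is at least $c\sigma^2b$ for $\gamma\ge\kappa b$, and at most $C\sigma^2b$ at $\gamma=\kappa b$. Restricting to $\gamma\le\kappa b$ therefore costs only a constant factor, and Theorem 1 gives error $O(R_m)$. Returning the initial point gives error at most $2L\Delta$. Theorem 2 supplies the matching lower bound.

Now let $L\Delta=\sigma^2$. For $\gamma\le b$, the ratio $\Phi_m(\gamma)/\gamma$ lies between $\Psi(\gamma)/2$ and $\Psi(\gamma)$, where

$$\Psi(\gamma)=\min\{1,\gamma/\rho\}\,(\gamma/b)^{2m-2}.$$

The solution of $\Psi(\gamma)=1/n$ is $\gamma_m=\sqrt{n/T_m}\le b$. For $T\ge T_m$, the choice $\gamma=\sqrt{n/T}$ gives $R_m\le3\sigma^2/\sqrt{nT}$. Since $T_m\ge1/b^2$, the upper bound follows.

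Conversely, suppose the minimax error is at most $K\sigma^2/\sqrt{nT}$. For large $n$, Theorem 2 forces $R_m\le K'\sigma^2/\sqrt{nT}$ with $K'=O(K)$. The minimizer $\gamma$ in $R_m$ then satisfies

$$\gamma\ge\frac1{K'}\sqrt{\frac nT},\qquad\frac{\Phi_m(\gamma)}\gamma\le\frac{K'^2}n.$$

Since $\Phi_m(\gamma)/\gamma\ge1/2$ for $\gamma\ge b$, large $n$ forces $\gamma<b$. On that range $\Psi(\gamma)/\gamma$ is nondecreasing, so $\gamma\le2K'^2\gamma_m$. Therefore $T\ge T_m/(4K'^6)$. ∎
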